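# An exponential separation between plain and preconditioned training in physics-informed machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difficulty of training physics-informed neural networks is commonly attributed to ill-conditioning, on the evidence of linearized training dynamics. We prove a worst-case version of this claim for the true nonlinear dynamics. For every linear PDE and every sufficiently large $s$, some solution in the unit ball of $C^s$ forces gradient descent to take $\exp(c\,\varepsilon^{-2/(s(\ell+2))})$ steps to reach accuracy $\varepsilon$. This holds for tanh networks with $\ell$ hidden layers of arbitrary widths, with all weights trained from an initialization of Glorot scale. The bound extends to momentum, to stochastic gradients with decaying step sizes and, for initial losses below a fixed constant, to nonlinear PDEs such as the Navier–Stokes equations. The key fact is that on a plateau the weights travel a distance of only $O(\sqrt{\log t})$ in time $t$. In contrast, for stable linear PDEs, one preconditioned step from the same random initialization reaches accuracy $\varepsilon$ at a width polynomial in $1/\varepsilon$.

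## 1 Introduction

Neural networks are now a common ansatz for the numerical solution of partial differential equations (PDEs). The best known method, physics-informed neural networks or PINNs (Raissi et al., 2019), minimizes the PDE residual over the weights of a network. Its approximation properties are well understood, but its training is not. Gradient descent stalls even on simple linear problems (Krishnapriyan et al., 2021), whereas preconditioned methods can be more accurate by many orders of magnitude (Müller & Zeinhofer, 2023).

De Ryck et al. (2024) proposed an explanation. When the model is close to linear in its parameters, training is governed by the Hermitian square of the differential operator composed with the tangent kernel operator. This composition is badly conditioned, and they concluded that it has to be preconditioned. Their analysis freezes the features at initialization. They list feature learning, nonlinear PDEs and a general preconditioner for neural networks as open problems.

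Is preconditioning really necessary for neural networks? A linearized analysis cannot decide this. A network could repair a poor tangent kernel by changing its features, and the slower the linearized dynamics, the more time it has to do so. The standard a priori estimate allows the weights to move by $\sqrt t$ in time $t$, which leads only to polynomial lower bounds (Wojtowytsch & E, 2020; Na & Yang, 2025). We show that, in the worst case, the repair does not happen in polynomial time. Our contributions are as follows.

- We prove a confinement theorem for any model with a linear output layer. As long as the model does not noticeably improve on the zero function, all its weights stay within $O(\sqrt{\log t})$ of their initial values (Theorem 2.1).
- We deduce that data of frequency above $k$ are not learned before time $\exp(ck^{2/(\ell+2)})$, uniformly in the widths (Theorem 2.3). Hence, for every linear PDE, the worst-case training time is exponential in a power of $1/\varepsilon$ (Theorem 2.4). No linearization and no bound on the trajectory is assumed.
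- We treat fast advection, stochastic gradient descent and nonlinear PDEs by the same method (Proposition 2.5, Theorems 2.6 and 2.7).
- We prove that one preconditioned step gives a randomly initialized deep tanh network the accuracy of a spectral method, for all linear PDEs at once (Theorem 3.1). This separates plain from preconditioned training exponentially (Corollary 3.2).

All proofs are in the supplementary material (**SM**).

## 2 Analyzing training of physics-informed neural networks without linearization.

**Setting.** Let $\Omega\subset\mathbb R^d$ be a nonempty open subset of space or space-time, contained in a compact box $\square$. Unless stated otherwise, $C^r$ norms are taken over $\square$. We write $\mathcal P_k$ for the polynomials of total degree at most $k$, and $|\cdot|$ for the Euclidean or Frobenius norm. For the problem $\mathcal Du=f$ in $\Omega$, $\mathcal Bu=g$ on $\partial\Omega$, the loss is

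$$L(\theta)=\frac12\int|\mathcal Du_\theta-f|^2\,d\nu+\frac\lambda2\int|\mathcal Bu_\theta-g|^2\,d\nu'. \tag{2.1}$$

Here $\nu,\nu'$ are finite positive measures, so both exact integrals and collocation are covered. Except in Theorem 2.7, the operators are linear and satisfy

$$\sup|\mathcal Dv|+\sup|\mathcal Bv|\le C\|v\|_{C^r} \tag{2.2}$$

for some $r$. Let $L_\varnothing$ be the loss of the zero function. Then $L(\theta)=L_\varnothing+\frac12\mathfrak a(u_\theta,u_\theta)-\mathfrak b(u_\theta)$, where

$$\mathfrak a(v,w)=\int\mathcal Dv\,\mathcal Dw\,d\nu+\lambda\int\mathcal Bv\,\mathcal Bw\,d\nu',\qquad \mathfrak b(v)=\int f\,\mathcal Dv\,d\nu+\lambda\int g\,\mathcal Bv\,d\nu'.$$

The model is a network with $\ell$ hidden layers of arbitrary widths. Writing $\bar h=(h,1)$ to include biases, it is given by

$$h^0(x)=x,\qquad h^i=\sigma(W^i\bar h^{i-1})\quad(1\le i\le\ell),\qquad u_\theta=a\cdot\bar h^\ell,\qquad\theta=(a,W^1,\dots,W^\ell).$$

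The real activation $\sigma$ satisfies $\sigma(0)=0$ and extends holomorphically, with bounded derivative, to a neighborhood of the strip $|\operatorname{Im}z|\le1$. Examples are tanh, sine, GELU and SiLU.

We call $\theta$ *$R$-bounded* if $|a|\le R$ and $\|W^i\|_{\rm op}\le R$ for all $i$. An $n\times n'$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt{n'}+t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001). So the Gaussian initialization of Glorot & Bengio (2010), which is customary for PINNs, is $R$-bounded with probability at least $1-(\ell+1)e^{-(R-2)^2/2}$ for $R\ge2$, whatever the widths.

All weights are trained by gradient descent with optional momentum $\mu\in[0,1)$:

$$\theta_{j+1}=\theta_j-\eta_j\nabla L(\theta_j)+\mu(\theta_j-\theta_{j-1}),\qquad\theta_{-1}=\theta_0,\qquad0<\eta_j\le1. \tag{2.3}$$

The training time is $t_n=\sum_{j<n}\eta_j\le n$. We call (2.3) a *descent iteration* if, for a fixed $\zeta\in(0,1]$,

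$$H_{j+1}\le H_j-\zeta\,\frac{|\theta_{j+1}-\theta_j|^2}{\eta_j},\qquad H_j:=L(\theta_j)+\frac{\mu}{2\eta_j}|\theta_j-\theta_{j-1}|^2. \tag{2.4}$$

For $\mu=0$ this is the Armijo condition, which backtracking enforces. For a constant step $\eta$, it follows from the usual stability condition $\eta\Lambda\le2(1-\mu-\zeta)$, where $\Lambda$ bounds the Hessian between consecutive iterates (cf. Ochs et al., 2014).

Constants $C,c>0$ may depend on $\Omega,\square,\ell,\sigma,r,\lambda,\mu,\zeta$, the constant in (2.2) and the masses of $\nu,\nu'$. **They never depend on the widths.**

**Confinement of the weights.** The idea is easiest to see for gradient flow. The loss is convex in $a$, and at $a=0$ it equals $L_\varnothing$ whatever the hidden weights are. Hence $a\cdot\nabla_aL\ge L-L_\varnothing$, and

$$\frac d{dt}\Big[\tfrac12|a|^2+(1+t)(L-L_\varnothing)\Big]\le-(1+t)|\dot\theta|^2.$$

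Convexity was used only in the output layer, but the right side contains the velocity of *all* the weights. While $L\ge L_\varnothing-1/(1+t)$, the integral of $(1+t)|\dot\theta|^2$ therefore stays bounded. By Cauchy–Schwarz, the path has length $O(\sqrt{\log(1+t)})$. The discrete version is proved in **SM** A.1.

**Theorem 2.1.** *Let $L\ge0$ be any differentiable function of $\theta=(a,W)$ and let $(\theta_j)$ be a descent iteration. Let $L_\varnothing\ge0$ and $T\ge1$, and put*

$$A^2=\frac1\zeta\Big(|a_0|^2+3+\frac{3L(\theta_0)}{\zeta(1-\mu)}\Big).$$

*Consider the conditions*

$$\text{(i)}\ \ L(\theta)\ge L_\varnothing-\tfrac1T,\qquad\qquad\text{(ii)}\ \ a\cdot\nabla_aL(\theta)\ge L(\theta)-L_\varnothing-\tfrac1T.$$

*Every step has length at most $A$. If $t_n\le T$, (i) holds at $\theta_n$ and (ii) holds at $\theta_0,\dots,\theta_{n-1}$, then*

$$\sum_{j<n}|\theta_{j+1}-\theta_j|\le A\sqrt{\log(1+t_n)},\qquad L(\theta_n)-L_\varnothing+\frac1T\le\frac{A^2}{1+t_n}. \tag{2.5}$$

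*In particular, if (i) and (ii) hold on the ball $|\theta-\theta_0|\le A\big(1+\sqrt{\log(1+T)}\big)$, then all iterates with $t_n\le T$ lie in this ball and satisfy (2.5).*

Networks in this ball are very smooth, however wide they are (**SM** A.2). Let $\Pi_k$ denote truncation of the Chebyshev expansion on $\square$ at total degree $k$.

**Lemma 2.2.** *For every $r$, every $\rho\ge1$ and every $\rho$-bounded $\theta$,*

$$\|u_\theta\|_{C^r}\le C|a|\rho^C,\qquad\|u_\theta-\Pi_ku_\theta\|_{C^r}\le C|a|\rho^Ce^{-ck/\rho^\ell}.$$

*By linearity, these two bounds hold for all $a$. For $|a|\le\rho$, the $\theta$-gradient and $\theta$-Hessian of each $x$-derivative of $u_\theta$ of order at most $r$ have operator norm at most $C\rho^C$ on $\square$.*

**Exponential lower bounds on the training time.** We say that the data have *frequency above $k$* if $\mathfrak b$ vanishes on $\mathcal P_k$. Combining the last two results gives the following theorem (**SM** A.3).

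**Theorem 2.3.** *There is $c>0$ with the following property. Let the data have frequency above $k$. Let $R\ge3$, let $\theta_0$ be $R$-bounded, and let $L(\theta_0),L_\varnothing\le R^2$. Assume that*

$$T:=\exp\Big(c\,(k/R^\ell)^{2/(\ell+2)}\Big)\ge R.$$

*Then every descent iteration satisfies, as long as $t_n\le T$,*

$$L(\theta_n)\ge L_\varnothing-\frac1T,\qquad\|u_{\theta_n}-\Pi_ku_{\theta_n}\|_{C^r}\le\frac1T, \tag{2.6}$$

*and also $\mathfrak a(u_{\theta_n},u_{\theta_n})\le CR^2/(1+t_n)$.*

Thus the network collapses towards the trivial solution and stays there for a time exponential in a power of $k$. To escape in polynomial time, one needs $R^\ell\ge k/(\log k)^C$.

The proof uses nothing about the operators except (2.2), so it also applies when periodicity is imposed through the inputs $(\cos x,\sin x)$. This gives explicit hard problems. One is the periodic Poisson equation $-u''=\sin((k+1)x)$ with $u(\pi)=0$, integrated exactly or on an equispaced grid of more than $2k+1$ points. Others are the periodic heat and advection equations with initial datum $\sin((k+1)x)$.

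In fact, hard problems exist for every equation, domain and quadrature. This is our main result (**SM** A.4).

**Theorem 2.4.** *Fix any linear PDE satisfying (2.2), an integer $s\ge\max(r,1)$ and $R>0$. There are $c,\varepsilon_0>0$ such that for every $\varepsilon<\varepsilon_0$ there is $u^*\in C_c^\infty(\Omega)$ with $\|u^*\|_{C^s}\le1$ and the following property. For the data $f=\mathcal Du^*$, $g=\mathcal Bu^*$, all widths, every $R$-bounded $\theta_0$ and every descent iteration,*

$$\|u_{\theta_n}-u^*\|_{L^2(\Omega)}\ge0.99\,\|u^*\|_{L^2(\Omega)}>\varepsilon\qquad\text{whenever}\qquad t_n\le\exp\big(c\,\varepsilon^{-2/(s(\ell+2))}\big).$$

So the worst-case error after $n$ steps decays no faster than $(\log n)^{-s(\ell+2)/2}$.

**Fast advection.** Theorem 2.1 also applies when the difficulty comes from the operator and not from the data. Consider the benchmark of Krishnapriyan et al. (2021), namely $u_t+\beta u_x=0$ on $(0,2\pi)\times(0,1)$. We use exact integrals and penalize both $u(x,0)-\sin x$ and $u(0,t)-u(2\pi,t)$. For Fourier features, De Ryck et al. (2024) observed a condition number of order $\beta^2$. For networks, step sizes of the corresponding order $\beta^{-2}$ give an even longer plateau (**SM** A.5).

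**Proposition 2.5.** *Fix $R$ and let $\beta$ be large. Every descent iteration with $\eta_j\le\beta^{-2}$ and $R$-bounded $\theta_0$ satisfies $L(\theta_n)\ge\lambda\pi/2-(\log\beta)^C/\beta$ for all $n\le\beta^3/(\log\beta)^C$.*

**Stochastic gradient descent.** One might hope that sampling noise drives the weights off the plateau. Let $\theta_{j+1}=\theta_j-\eta_jG_j$, where $G_j$ is the gradient of (2.1) with $\nu,\nu'$ replaced by empirical measures of the same masses, built from fresh independent samples. The batch size is arbitrary, and (2.4) is not assumed. The following result is proved in **SM** A.6.

**Theorem 2.6.** *Fix $R\ge3$, $\alpha\in(2/3,1)$ and $\delta\in(0,1)$. There are $\eta_*,c,k_0>0$ with the following property. Let the data have frequency above $k\ge k_0$ and satisfy $|f|,|g|\le R$. Let $\theta_0$ be $R$-bounded, and let the step sizes be deterministic with $0<\eta_j\le\eta_*(1+j)^{-\alpha}$. Then, with probability at least $1-\delta$, (2.6) holds for all $n\le T=\exp(ck^{2/(\ell+2)})$. The conclusion of Theorem 2.4, with $n$ in place of $t_n$, likewise holds with probability at least $1-\delta$.*

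**Nonlinear PDEs.** Now let $\mathcal D(u)$ be a polynomial in $u$ and its derivatives of order at most $r$, with $\mathcal D(0)=0$. Systems are allowed, in which case $a$ is a matrix. Let $\mathcal B$ be as before, let $g=0$, and let $\nu$ be Lebesgue measure. Write $Q(u)$ for the loss of $u$ when $f=0$.

The loss is no longer convex in $a$. We assume instead that, for some $\omega>0$, some $q\in\mathbb N$ and all smooth $u$,

$$\|\mathcal D'(u)u-\mathcal D(u)\|_{L^2(\Omega)}\le C(1+\|u\|_{C^q})^q\,Q(u)^{1/2+\omega}. \tag{2.7}$$

This condition follows from an energy estimate. In **SM** A.7 we verify it for the viscous Burgers equation, the Allen–Cahn equation and the incompressible Navier–Stokes equations in two and three dimensions. There we also prove the next theorem.

**Theorem 2.7.** *Assume (2.7), and fix an integer $s\ge1$ and $R\ge3$. There are $L_*,c,\varepsilon_0>0$ such that for every $\varepsilon<\varepsilon_0$ there is $f\in C_c^\infty(\Omega)$ with $\|f\|_{C^s}\le1$ and the following property. For all widths, every $R$-bounded $\theta_0$ with $L(\theta_0)\le L_*$ and every descent iteration,*

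$$L(\theta_n)\ge\varepsilon^2\qquad\text{whenever}\qquad t_n\le\exp\big(c\,\varepsilon^{-2/(s(\ell+2))}\big).$$

The threshold $L_*$ depends on neither $\varepsilon$ nor the widths. The condition $L(\theta_0)\le L_*$ holds, for instance, if the norm of the initial output layer is below a small constant.

## 3 Preconditioning and an exponential speed-up of training.

The lower bounds do not yet identify the cause of failure, which could be a lack of expressivity or a barrier in the loss landscape. We now rule out both for linear PDEs.

**Preconditioning the output layer.** Let $\sigma=\tanh$, let all hidden widths equal $m$, and let the entries of $W^1,\dots,W^\ell$ be independent $\mathcal N(0,1/m)$ variables. Up to a constant factor this is the Glorot scale, with random biases. Let $\mathbb A_{ij}=\mathfrak a(\bar h^\ell_i,\bar h^\ell_j)$, which is the output block of the matrix studied by De Ryck et al. (2024). We take the single step

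$$a_1=a_0-(\mathbb A+e^{-3m}I)^{-1}\nabla_aL(\theta_0) \tag{3.1}$$

and leave the hidden weights unchanged. If $a_0=0$, the remaining blocks of their matrix and of the gradient vanish. In that case (3.1) is the first full step of the regularized inversion that they test numerically.

**Theorem 3.1.** *There are $\gamma,m_0>0$, depending only on $\square,\ell,r$, such that the following holds for $m\ge m_0$ and $k=\lfloor m^\gamma\rfloor$, with probability at least $1-m^{-1/2}$. For every linear PDE satisfying (2.2), every solution $u^*\in C^r(\square)$ and every $|a_0|\le3$, the point $\theta_0$ is $3$-bounded and*

$$L(\theta_1)\le C\Big(\min_{P\in\mathcal P_k}\|u^*-P\|_{C^r}^2+e^{-2k}\big(1+\|u^*\|_{C^r}^2\big)\Big).$$

The proof (**SM** B.1 and B.2) shows that the last hidden layer of a random deep network already spans $\mathcal P_k$, up to an exponentially small error.

**The separation.** Call the loss *stable* if $\|v\|_{L^2(\Omega)}^2\le C\mathfrak a(v,v)$ for all $v\in C^r(\square)$. An example is the Dirichlet problem for the Poisson equation on a smooth domain, with exact integrals. Theorems 2.4 and 3.1 give the following (**SM** B.3).

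**Corollary 3.2.** *Let the loss be stable and let $s>r$ be an integer. For small $\varepsilon$, take $m=\lceil\varepsilon^{-C}\rceil$ with $C$ sufficiently large, and let $|a_0|\le3$. With probability at least $1-m^{-1/2}$, both of the following hold.*

1. *For every solution in the unit ball of $C^s$, the step (3.1) achieves $L^2$ error at most $\varepsilon$.*
2. *For some solution in this ball, every descent iteration from the same $\theta_0$ needs more than $\exp(c\,\varepsilon^{-2/(s(\ell+2))})$ steps to achieve that error.*

The step (3.1) solves one linear system of size $m+1$. The loss is nonincreasing along the segment from $\theta_0$ to $\theta_1$, because $a_1$ minimizes the convex loss plus a proximal term. So gradient descent fails even though a straight downhill path leads to an accurate solution.

**Remark 3.3.** The exponentially small regularization in (3.1) cannot be replaced by a polynomially small one. Suppose that the output gradient in (2.3) is multiplied by a fixed symmetric matrix $\mathbb P$ with $I\preceq\mathbb P\preceq TI$, and that (2.4) holds in the variables $(\mathbb P^{-1/2}a,W)$. Then Theorem 2.3 remains true, with a smaller $c$ in the definition of $T$ (**SM** B.3).

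## 4 Discussion.

**Summary.** In the worst case, training the hidden layers does not rescue gradient descent from ill-conditioning. A linear output layer confines all weights to a slowly growing ball, and the networks in this ball are almost orthogonal to high-frequency data. For stable linear PDEs, preconditioning reduces the resulting exponential number of steps to one linear solve of polynomial size.

**Related Work.** Our starting point is De Ryck et al. (2024). Wang et al. (2022) and Rathore et al. (2024) also relate PINN training to the spectra of kernels and Hessians.

Theorem 2.3 is a rigorous form of spectral bias (Rahaman et al., 2019). Earlier proofs of this phenomenon concern kernel regimes or linear models (Basri et al., 2019; Wang & Gu, 2026), compare gradients of shallow tanh networks at small weights (Xu et al., 2020), or assume a bounded trajectory (Luo et al., 2021). The link between smoothness of the activation and small high-frequency gradients comes from this literature. Our contribution is the control of the trajectory.

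For nonlinear dynamics, Zhang et al. (2023) obtain polynomial lower bounds for shallow networks. Wojtowytsch & E (2020) and Na & Yang (2025) are closest in method, since they combine a growth bound for the weights with an approximation lower bound. They treat shallow mean-field networks with more general activations. Their bounds require $s<d/2$ and are polynomial in $1/\varepsilon$ in each fixed dimension. The hardness results of Shamir (2018) and Abbe & Sandon (2018) rely on high dimension and on inexact or noisy updates. Ours hold with exact gradients and already in dimension one.

On the positive side, Sirignano et al. (2026) and Riedl et al. (2026) prove global convergence of first- and second-order PINN training for shallow networks in the infinite-width limit. Least-squares solves for the output layer were advocated by Cyr et al. (2020). Ming & Yu (2026) prove spectral convergence for shallow random features, whereas Theorem 3.1 allows any depth at the Glorot scale.

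Several of our tools are classical. The Lyapunov function is modeled on the standard one for convex gradient flows. Estimate (A.1) is a version of the regret bound of Zinkevich (2003). **SM** B uses barycentric spanners (Awerbuch & Kleinberg, 2008), a standard leave-one-out argument, and finite differences of activations as in Mhaskar (1996).

**Limitations and Future Work.** The lower bounds are worst-case, and we do not claim that the exponent $2/(\ell+2)$ is sharp. They do not cover data with a substantial low-frequency part, which might make the weights grow. They also exclude Adam, constant-step stochastic gradient descent, full-batch steps that violate (2.4), and non-analytic activations. Uniformity in the widths uses $R=O(1)$ and is not claimed for NTK or mean-field scalings.

The upper bound is restricted to linear PDEs and is stated in exact arithmetic. Its linear system is exponentially ill-conditioned, and $\gamma$ deteriorates with the depth. It would be valuable to find a preconditioner that provably achieves the same speed-up in ordinary precision by moving the hidden weights.

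---

# Supplementary material

## A Details for Section 2

### A.1 Proof of Theorem 2.1

Put $\Delta_j=\theta_j-\theta_{j-1}$, let $\Delta_j^a$ be its $a$-component, and let $S=\sum_j|\Delta_j|^2$. Since $H_j\ge0$, $H_0=L(\theta_0)$ and $\eta_j\le1$, summing (2.4) gives $S\le L(\theta_0)/\zeta\le A^2$. This bounds the length of every step.

*The output layer.* By (2.3), $\eta_j\nabla_aL(\theta_j)=-\Delta^a_{j+1}+\mu\Delta_j^a$. Moreover,

$$-2a_j\cdot\Delta^a_{j+1}=|a_j|^2-|a_{j+1}|^2+|\Delta^a_{j+1}|^2,\qquad2a_j\cdot\Delta_j^a=|a_j|^2-|a_{j-1}|^2+|\Delta^a_j|^2.$$

We sum over $j<n$ and use Young's inequality in the form $\mu|a_{n-1}|^2-|a_n|^2\le\frac\mu{1-\mu}|\Delta_n^a|^2$. This gives

$$2\sum_{j<n}\eta_j\,a_j\cdot\nabla_aL(\theta_j)\le|a_0|^2+\Big(1+\mu+\frac\mu{1-\mu}\Big)S\le|a_0|^2+\frac{2S}{1-\mu}. \tag{A.1}$$

Let $E_j=H_j-L_\varnothing+1/T$. For $j<n$, condition (ii) gives

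$$\eta_jE_j\le\eta_j\,a_j\cdot\nabla_aL(\theta_j)+\frac{2\eta_j}T+\frac12|\Delta_j|^2.$$

Since $t_n\le T$ and $E_0\le L(\theta_0)+1$, we conclude that

$$E_0+\sum_{j<n}\eta_jE_j\le L(\theta_0)+3+\frac{|a_0|^2}2+\frac S{1-\mu}+\frac S2\le\zeta A^2.$$

*All layers.* Summation by parts gives

$$(1+t_n)E_n+\sum_{j<n}(1+t_{j+1})(E_j-E_{j+1})=E_0+\sum_{j<n}\eta_jE_j.$$

Together with (2.4), this yields

$$(1+t_n)E_n+\zeta\sum_{j<n}\frac{1+t_{j+1}}{\eta_j}|\Delta_{j+1}|^2\le\zeta A^2.$$

The second bound in (2.5) follows because $H_n\ge L(\theta_n)$. By (i) we have $E_n\ge0$, so Cauchy–Schwarz gives

$$\Big(\sum_{j<n}|\Delta_{j+1}|\Big)^2\le A^2\sum_{j<n}\frac{\eta_j}{1+t_{j+1}}\le A^2\log(1+t_n).$$

The last assertion follows by induction on $n$. If (2.5) holds at $n-1$, then $\theta_n$ lies in the stated ball, because the step has length at most $A$. Hence (i) and (ii) hold at $\theta_n$, and so does (2.5). ∎

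### A.2 Proof of Lemma 2.2

Let $x$ be a real point within distance $1$ of $\square$. Since $|\sigma(y)|\le C|y|$ for real $y$, we have $|\bar h^i(x;\theta)|\le C\rho^i$.

Take complex $z,\theta'$ with $|z-x|\le\tau$ and $|\theta'-\theta|\le\tau$, where $\tau\le1$. Put $e_i=|h^i(z;\theta')-h^i(x;\theta)|$, so that $e_0\le\tau$. In layer $i$, the two vectors of pre-activations differ in Euclidean norm by at most

$$(\rho+1)e_{i-1}+C\rho^{i-1}\tau.$$

If this quantity is at most $1$, every complex pre-activation lies in the strip, and $e_i$ is at most $C$ times the same quantity. By induction, for $\tau=c\rho^{-\ell}$ with $c$ small, this happens in every layer and $e_i\le C\rho^i\tau$. Thus the network is holomorphic near all such $(z,\theta')$ and is bounded there by $C|a'|\rho^\ell$.

Cauchy's estimates, in the coordinates of $x$ and along up to two unit directions in $\theta$, give all the stated derivative bounds.

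For the approximation bound, rescale $\square$ to $[-1,1]^d$. The region of holomorphy contains the product of the Bernstein ellipses with parameter $e^y$, where $y=c\rho^{-\ell}$. So the Chebyshev coefficient with multi-index $\mathbf n$ is at most $C|a|\rho^\ell e^{-y|\mathbf n|_1}$ in modulus. By Markov's inequality, the corresponding Chebyshev polynomial has $C^r$ norm at most $C(1+|\mathbf n|_1)^{2r}$. Finally,

$$\sum_{n>k}(1+n)^{d-1+2r}e^{-yn}\le Cy^{-d-2r}e^{-yk/2}.\qquad∎$$

### A.3 Proof of Theorem 2.3

We first record an estimate that will be used several times.

**Claim.** *Given $C_1,C_2\ge1$, the following holds for $c$ small enough. If $T=\exp(c(k/R^\ell)^{2/(\ell+2)})\ge R\ge3$ and $\theta$ is $\rho$-bounded with $\rho=C_1R\sqrt{\log T}$, then*

$$\|u_\theta-\Pi_ku_\theta\|_{C^r}\le T^{-C_2}. \tag{A.2}$$

Indeed, $T\ge R\ge3$ implies that the prefactor in Lemma 2.2 is at most $T^{C_3}$, with $C_3$ independent of $c$. The quantity in the exponent is

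$$k/\rho^\ell=C_1^{-\ell}\,c^{-(\ell+2)/2}\log T,$$

which is an arbitrarily large multiple of $\log T$ when $c$ is small. This proves the claim.

Now apply Theorem 2.1. Condition (ii) holds everywhere, by convexity in $a$. Since $A\le CR$, the ball in that theorem consists of $\rho$-bounded parameters for a suitable $C_1$. Cauchy–Schwarz gives

$$|\mathfrak b(v)|\le\sqrt{2L_\varnothing\,\mathfrak a(v,v)}\le CR\|v\|_{C^r}.$$

Using (A.2) with $C_2$ large, we find on the ball that $|\mathfrak b(u_\theta)|=|\mathfrak b(u_\theta-\Pi_ku_\theta)|\le1/T$. Hence

$$L(\theta)-L_\varnothing+1/T\ge\tfrac12\mathfrak a(u_\theta,u_\theta)\ge0, \tag{A.3}$$

which is (i). So the iterates with $t_n\le T$ stay in the ball. The three conclusions follow from (A.2), (A.3) and (2.5). ∎

### A.4 Proof of Theorem 2.4

**Lemma A.1.** *Given $N\ge1$ linear functionals on $C_c^\infty(\Omega)$, their common kernel contains a function $w$ with $\|w\|_{C^s}\le1$ and $\|w\|_{L^2}\ge cN^{-s/d}$. Here $c$ depends only on $\Omega$ and $s$.*

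*Proof.* Divide a fixed cube in $\Omega$ into $M^d$ equal subcubes, where $M=\lceil(2N)^{1/d}\rceil$. In each subcube, place a dilated copy $\psi_i$ of a fixed nonzero bump function.

The vectors $\xi\in[-1,1]^{M^d}$ for which $\sum_i\xi_i\psi_i$ lies in the common kernel form a nonempty compact polytope. A vertex has at most $N$ coordinates in $(-1,1)$, since otherwise it could be perturbed in two opposite directions within the polytope. So at least half of its coordinates are $\pm1$.

For this vertex, $\sum_i\xi_i\psi_i$ has $L^2$ norm at least $c$ and $C^s$ norm at most $CM^s$, because the supports are disjoint. Divide by $CM^s$. ∎

Apply the lemma to the functionals $\mathfrak a(\cdot,P)$ and $\langle\cdot,P\rangle_{L^2(\Omega)}$, where $P$ runs through a basis of $\mathcal P_k$. There are at most $Ck^d$ of them. We obtain $u^*$ with $\|u^*\|_{L^2}\ge ck^{-s}$, which is at least $2\varepsilon$ for $k=\lfloor c'\varepsilon^{-1/s}\rfloor$ and $c'$ small.

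Since $\mathfrak b=\mathfrak a(u^*,\cdot)$, the data have frequency above $k$. By Lemma 2.2, $L(\theta_0)$ and $L_\varnothing$ are bounded in terms of $R$. So Theorem 2.3 applies for small $\varepsilon$, with a larger constant in place of $R$. Since $u^*$ is orthogonal to $\mathcal P_k$ in $L^2(\Omega)$, (2.6) gives

$$\|u_{\theta_n}-u^*\|_{L^2}\ge\|\Pi_ku_{\theta_n}-u^*\|_{L^2}-C/T\ge\|u^*\|_{L^2}-C/T.$$

For small $\varepsilon$ we have $C/T\le0.02\,\varepsilon$, which completes the proof. ∎

### A.5 Proof of Proposition 2.5

The iteration is also a descent iteration for $L/\beta^2$, with step sizes $\beta^2\eta_j\le1$. For this loss, Lemma 2.2 bounds $A$ in terms of $R$. If $T\le\beta^3$, the ball in Theorem 2.1 therefore consists of $C\sqrt{\log\beta}$-bounded parameters.

Let $M$ denote quantities bounded by $(\log\beta)^C$, and let $u=u_\theta$ with $\theta$ in this ball. Lemma 2.2 gives $\|u\|_{C^1}\le M$ and a polynomial $P$ of degree $k\le M$ with $\|u-P\|_{C^1}\le1/\beta$.

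Put $Y=\|u_t+\beta u_x\|_{L^2(\Omega)}$. Then $\|P_x\|_{L^2(\Omega)}\le(Y+M)/\beta$. Expansion in Legendre polynomials gives $\|P_x\|_{L^\infty(\Omega)}\le C(k+1)^2\|P_x\|_{L^2(\Omega)}$. Hence $|u_x|\le M(Y+1)/\beta$ on $\overline\Omega$. Integrating by parts,

$$\mathfrak b(u)=\lambda\int_0^{2\pi}u(x,0)\sin x\,dx=-\lambda\int_0^{2\pi}u_x(x,0)(1-\cos x)\,dx.$$

Therefore $L-L_\varnothing\ge\frac12Y^2-M(Y+1)/\beta\ge-(\log\beta)^C/\beta$, where $L_\varnothing=\lambda\pi/2$. This is (i) for $L/\beta^2$ with $T=\beta^3/(\log\beta)^C$. Condition (ii) holds by convexity, so Theorem 2.1 applies. ∎

### A.6 Proof of Theorem 2.6

Constants may now depend on $R,\alpha,\delta$. Put

$$E_j=L(\theta_j)-L_\varnothing+1/T,\qquad V_j=\tfrac12|a_j|^2+(1+t_j)E_j.$$

By Lemma 2.2, $V_0+2\le B$ for a constant $B\ge1$. Define the radii $R_j=2\sqrt{(2B/\delta)\log(e+j)}$. Let $\tau$ be the first $j$ with $|\theta_j-\theta_0|>R_j$, and let $N=\min(\tau,\lfloor T\rfloor)$.

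On the ball $|\theta-\theta_0|\le R_j+1$, Lemma 2.2 bounds all mini-batch gradients and the Hessian of $L$ by $\Lambda_j=C(\log(e+j))^C\ge1$. For $\eta_*\le1$ we have $(1+t_{j+1})\eta_j^2\le C\eta_*^2(1+j)^{1-3\alpha}$. Since $\alpha>2/3$, we can choose $\eta_*$, independently of $k$, such that

$$\sum_{j\ge0}(1+t_{j+1})\,\eta_j^2\Lambda_j^3\le1. \tag{A.4}$$

In particular, $\eta_j\le1$, and the steps with $j<\tau$ have length at most $1$. So $\theta_0,\dots,\theta_N$ are $C\sqrt{\log T}$-bounded. For $c$ small and $k$ large they satisfy (A.2) and (A.3), and hence $V_N\ge0$.

Let $\mathbb E_j$ denote expectation conditional on the past. For $j<N$, convexity in $a$ and Taylor's formula give

$$\mathbb E_j\tfrac12|a_{j+1}|^2\le\tfrac12|a_j|^2-\eta_j(E_j-1/T)+\tfrac12\eta_j^2\Lambda_j^2,$$

$$\mathbb E_jE_{j+1}\le E_j-\eta_j|\nabla L(\theta_j)|^2+\tfrac12\eta_j^2\Lambda_j^3.$$

Consequently,

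$$\mathbb E_jV_{j+1}\le V_j-(1+t_{j+1})\eta_j|\nabla L(\theta_j)|^2+\eta_j/T+(1+t_{j+1})\eta_j^2\Lambda_j^3.$$

Sum up to the bounded stopping time $N$. By (A.4), the variable $Z=\sum_{j<N}(1+t_{j+1})\eta_j|\nabla L(\theta_j)|^2$ has mean at most $B$.

The stopped martingale $M_n=\sum_{j<\min(n,N)}\eta_j(G_j-\nabla L(\theta_j))$ satisfies $\mathbb E|M_n|^2\le1$, again by (A.4). By the inequalities of Markov and Doob, with probability at least $1-\delta$ we have both $Z\le2B/\delta$ and $\max_n|M_n|^2\le2/\delta$. On this event, Cauchy–Schwarz gives, for every $n\le N$,

$$|\theta_n-\theta_0|\le\sqrt{Z\log(1+t_n)}+|M_n|\le R_n.$$

Thus $\tau>\lfloor T\rfloor$, and (2.6) holds for all $n\le T$. The last assertion follows as in A.4, where the data are uniformly bounded. ∎

### A.7 Proof of Theorem 2.7

Let $e$ be the degree of the polynomial $\mathcal D$, and take $k=\lfloor c'\varepsilon^{-1/s}\rfloor$. Lemma A.1, followed by scaling down, gives $f$ orthogonal to $\mathcal P_{ek}$ with $\|f\|_{C^s}\le1$ and $\|f\|_{L^2}=2\varepsilon$. For a system we force only the first equation. Then $L_\varnothing=2\varepsilon^2$ and

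$$L(\theta)=L_\varnothing+Q(u_\theta)-\langle f,\mathcal D(u_\theta)\rangle.$$

We will take $L_*\le1$, so that $A\le A_*$ for a constant $A_*$ depending on $R$. Define $T$ as in the Claim of A.3.

For $P\in\mathcal P_k$, both $\mathcal D(P)$ and $\mathcal D'(P)P$ have degree at most $ek$. The maps $u\mapsto\mathcal D(u)$ and $u\mapsto\mathcal D'(u)u$ are locally Lipschitz from $C^r$ to $C^0$, with polynomially growing constants. Hence Lemma 2.2 and (A.2), with $C_2$ large, give

$$|\langle f,\mathcal D(u_\theta)\rangle|\le\frac1{2T},\qquad|\langle f,\mathcal D'(u_\theta)u_\theta\rangle|\le\frac1{2T}$$

on the ball of Theorem 2.1. In particular, $0\le Q(u_\theta)\le L(\theta)-L_\varnothing+1/T$ there, so (i) holds.

Let $\theta$ be a $\rho$-bounded point of the ball, and write $u=u_\theta$ and $Q=Q(u)$. Since $u$ is linear in $a$, (2.7) and Lemma 2.2 give

$$a\cdot\nabla_aL=2Q+\langle\mathcal D(u),\mathcal D'(u)u-\mathcal D(u)\rangle-\langle f,\mathcal D'(u)u\rangle\ge(2-C\rho^CQ^\omega)\,Q-\frac1{2T}.$$

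Also $Q\ge L-L_\varnothing-\frac1{2T}$. So (ii) holds at $\theta$ whenever $C\rho^CQ^\omega\le1$.

Choose $L_*\le1$ such that

$$\sup_{t\ge0}\ C\big(R+A_*\sqrt{\log(1+t)}\big)^C\min\Big\{2L_*,\frac{A_*^2}{1+t}\Big\}^\omega\le1. \tag{A.5}$$

This is possible because the expression tends to zero as $t\to\infty$, uniformly in $L_*$. Take $\varepsilon$ so small that $T\ge R$ and $1/T\le\min(L_*,\varepsilon^2)$.

We show by induction that every iterate with $t_n\le T$ lies in the ball and satisfies (2.5) and (ii). Suppose this is true for all earlier iterates. The step bound puts $\theta_n$ in the ball, so (i) holds there and Theorem 2.1 gives (2.5). Since also $L(\theta_n)\le L(\theta_0)\le L_*$, we obtain

$$Q(u_{\theta_n})\le\min\Big\{2L_*,\frac{A_*^2}{1+t_n}\Big\}.$$

Moreover, $\theta_n$ is $\big(R+A_*\sqrt{\log(1+t_n)}\big)$-bounded. By (A.5), condition (ii) holds at $\theta_n$, which closes the induction. Finally, (i) gives $L(\theta_n)\ge2\varepsilon^2-1/T\ge\varepsilon^2$. ∎

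**Verification of (2.7).** Let $\Omega=G\times(0,1)$, with $G$ bounded, connected and smooth. For the Navier–Stokes equations with viscosity $\kappa>0$, we have $u=(v,p)$ and

$$\mathcal D(u)=(F,\operatorname{div}v),\qquad F=v_t+(v\cdot\nabla)v+\nabla p-\kappa\Delta v.$$

The boundary loss is the squared $L^2$ norm of $v$ on $G\times\{0\}$ and on $\partial G\times(0,1)$. Put $M=1+\|u\|_{C^q}$ and $X=\|v\|_{C^2(\overline\Omega)}$. Let $\varpi=p-\bar p(t)+|v|^2/2$, where $\bar p$ is the spatial mean of $p$. Integration by parts gives

$$\frac12\frac d{dt}\int_G|v|^2+\kappa\int_G|\nabla v|^2=\int_G(F\cdot v+\varpi\operatorname{div}v)+\int_{\partial G}(\kappa\,\partial_{\mathbf n}v-\varpi\,\mathbf n)\cdot v.$$

The definition of $F$ shows that $\|\nabla p\|_{L^2(\Omega)}\le C(Q^{1/2}+MX)$. By the Poincaré and trace inequalities, the same bound holds for $\varpi$ in $L^2(\Omega)$ and in $L^2(\partial G\times(0,1))$. The $L^2$ norms of $F$, of $\operatorname{div}v$, and of the initial and boundary values of $v$ are at most $CQ^{1/2}$. Integrating in time gives

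$$\|v\|_{L^2(\Omega)}^2\le CM\,(Q+Q^{1/2}X). \tag{A.6}$$

Choose an integer $j>2+d/2$ and let $q=5j$. Sobolev embedding and interpolation give

$$X\le C\|v\|_{H^j}\le C\|v\|_{L^2}^{4/5}\|v\|_{H^q}^{1/5}.$$

With (A.6), this yields $X^{5/2}\le CM^{3/2}(Q+Q^{1/2}X)$. If $X\ge Q^{1/2}$, it follows that $X\le CMQ^{1/3}$. If $X<Q^{1/2}$, the same bound follows from $X\le M^{1/3}X^{2/3}$.

Since $\mathcal D'(u)u-\mathcal D(u)=((v\cdot\nabla)v,0)$, its norm is at most $CX^2\le CM^2Q^{2/3}$. This is (2.7) with $\omega=1/6$.

For the Burgers operator $v_t+vv_x-\kappa v_{xx}$, the convective term contributes only the boundary term $v^3/3$, so (A.6) holds again. For the Allen–Cahn operator $v_t-\kappa\Delta v-v+v^3$, the cubic term has a favorable sign, and Grönwall's lemma gives (A.6). In these two cases $\mathcal D'(v)v-\mathcal D(v)$ equals $vv_x$ and $2v^3$ respectively. Both are bounded by $CMX^2$, so (2.7) follows in the same way.

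## B Details for Section 3

### B.1 One random layer

Let $h$ be either the input $x$ or the output of one of the first $\ell-1$ layers of a fixed $3$-bounded tanh network. Assume that $h$ has at most $m$ components. Put $\phi_w=\tanh(w\cdot\bar h)$, and let $w_1,\dots,w_m$ be independent with law $\Gamma=\mathcal N(0,I/m)$.

**Lemma B.1.** *Let $m$ be sufficiently large and let $n\ge\log m$ be an integer. With probability at least $1-n^C/m$, the following holds. For every $v$ with $|v|\le e^n$ and every integer $0\le j\le n$, there is $a\in\mathbb R^m$ with*

$$|a|\le e^{n^{11}},\qquad\Big\|\sum_{i=1}^ma_i\phi_{w_i}-(v\cdot\bar h)^j\Big\|_{C^0}\le e^{-n}.$$

*Proof.* Let $K=n^{11}$. For $|w|\le4$, Lemma 2.2 gives $\|\phi_w-\Pi_K\phi_w\|_{C^0}\le Ce^{-cK}$. Also $|w\cdot\bar h|\le B$ on $\square$, for a constant $B$.

*Step 1: the sampled neurons reproduce most other neurons.* Call $w$ *captured* if $\Pi_K\phi_w$ is a linear combination of the $\Pi_K\phi_{w_i}$ with coefficients in $[-1,1]$.

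Among any $m+1$ vectors in $\mathcal P_K$, choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. Thus at most $\dim\mathcal P_K$ of the vectors fail to be such a combination of the others. By exchangeability, an independent $w\sim\Gamma$ is uncaptured with probability at most $\dim\mathcal P_K/(m+1)$.

By Markov's inequality and Gaussian concentration, the following two statements hold with probability at least $1-n^C/m$: the uncaptured set has $\Gamma$-measure at most $n^{-6}$, and all $|w_i|\le3$. We work on this event, which depends on neither $v$ nor $j$. For every captured $w$ with $|w|\le4$, there are $\alpha_i\in[-1,1]$ with

$$\Big\|\phi_w-\sum_i\alpha_i\phi_{w_i}\Big\|_{C^0}\le C(m+1)e^{-cK}. \tag{B.1}$$

*Step 2: tiny shifts of tanh reproduce powers.* Put $J=n^4$, $\vartheta=e^{-n^5}$ and $b_i=\operatorname{artanh}(i\vartheta)$ for $0\le i\le J$. We claim that there are coefficients $c_i$ with

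$$\sum_{i=0}^J|c_i|\le e^{n^{10}},\qquad\sup_{|y|\le B}\Big|\sum_{i=0}^Jc_i\tanh(y+b_i)-y^j\Big|\le e^{-n^3}. \tag{B.2}$$

Let $Y=\tanh y$. The function $(\operatorname{artanh}Y)^j/(1-Y^2)=\sum_{i\ge1}g_iY^{i-1}$ is holomorphic in the unit disc. Apply Cauchy's estimate on a fixed circle of radius between $\tanh B$ and $1$. This gives $\sum_{i\le J}|g_i|\le e^{CJ}$ and

$$\Big|y^j-\sum_{i=1}^Jg_i(1-Y^2)Y^{i-1}\Big|\le C^{n}e^{-cJ}.$$

Next, let $\Phi(\xi)=\tanh(y+\operatorname{artanh}\xi)=(Y+\xi)/(1+\xi Y)$. For $i\ge1$,

$$\Phi^{(i)}(\xi)/i!=(1-Y^2)(-Y)^{i-1}(1+\xi Y)^{-i-1}.$$

The divided difference of $\Phi$ at $0,\vartheta,\dots,i\vartheta$ equals this expression at some $\xi\in[0,i\vartheta]$. It is therefore within $CJ^2\vartheta$ of $(1-Y^2)(-Y)^{i-1}$. It is also a linear combination of the values $\tanh(y+b_l)$, $l\le i$, whose coefficients do not depend on $y$ and have total modulus at most $(2/\vartheta)^J$.

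Substituting these divided differences gives total error at most $C^ne^{-cJ}+Ce^{CJ}J^2\vartheta$ and coefficient sum at most $e^{CJ}(2/\vartheta)^J$. This proves (B.2) for large $n$.

*Step 3: a finite difference in the direction $v$.* Let $\tau=e^{-4n}$, and let $\mathbf e$ be the unit vector of the bias coordinate. For $w\sim\Gamma$, consider the points

$$w^{(i,l)}=w+l\tau v+b_i\mathbf e,\qquad0\le i\le J,\quad0\le l\le j.$$

There are at most $4n^5$ of them. Each shift has norm at most $e^{-2n}$. Hence the law of each point is within total variation distance $\sqrt m\,e^{-2n}\le e^{-n}$ of $\Gamma$.

For large $m$ we have $4n^5(n^{-6}+e^{-n})+\Gamma(|w|>3)<1$. So there is a $w$ with $|w|\le3$ for which all these points are captured. Fix it, and use the exact identity

$$(v\cdot\bar h)^j=\frac1{j!\,\tau^j}\sum_{l=0}^j(-1)^{j-l}\binom jl\big((w+l\tau v)\cdot\bar h\big)^j.$$

Its coefficients have total modulus at most $(2/\tau)^n\le e^{5n^2}$. Replace each power by $\sum_ic_i\phi_{w^{(i,l)}}$ using (B.2), and then replace each $\phi_{w^{(i,l)}}$ using (B.1). The total error is at most

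$$e^{5n^2}\Big(e^{-n^3}+C(m+1)\,e^{n^{10}-cn^{11}}\Big)\le e^{-n}.$$

The resulting coefficient vector has norm at most $\sqrt m\,e^{5n^2+n^{10}}\le e^{n^{11}}$. ∎

### B.2 Proof of Theorem 3.1

Put $n_1=k^2$ and $n_{i+1}=n_i^{11}$. Apply Lemma B.1 to layer $i$ with $n=n_i$, conditionally on the preceding layers having operator norms at most $3$. Each of these norm bounds fails with probability at most $e^{-cm}$.

For $\gamma$ small and $m$ large, we have $n_1\ge\log m$ and $n_{\ell+1}\le\sqrt m$, and the total failure probability is at most

$$\sum_{i\le\ell}n_i^C/m+\ell e^{-cm}\le m^{-1/2}.$$

We work on the complementary event.

*Powers of linear forms.* Let $|\xi|_1\le1$ and $v^0=(\xi,0)$. In the layers $i<\ell$, use the lemma with exponent one and append a zero bias coefficient. This gives vectors $v^i$ with

$$|v^i|\le e^{n_{i+1}},\qquad\|v^i\cdot\bar h^i-v^{i-1}\cdot\bar h^{i-1}\|_{C^0}\le e^{-k^2}.$$

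In the last layer, use the lemma with any exponent $j\le k$. We obtain output weights of norm at most $e^{\sqrt m}$ that approximate $(\xi\cdot x)^j$ uniformly within $C^ke^{-k^2}$.

*Polynomials.* The polarization identity

$$x_{i_1}\cdots x_{i_j}=\frac{j^j}{2^jj!}\sum_{\epsilon\in\{\pm1\}^j}\epsilon_1\cdots\epsilon_j\Big(\frac1j\sum_{l=1}^j\epsilon_lx_{i_l}\Big)^j$$

expresses each monomial through such powers, with coefficients of total modulus at most $e^j$.

Let $P\in\mathcal P_k$ with $\|P\|_{C^0}\le1$. Its Chebyshev coefficients are bounded by $2^d$, so its monomial coefficients have total modulus at most $C^k$. Hence there is a network $u=a\cdot\bar h^\ell$ with

$$|a|\le e^{2\sqrt m},\qquad\|u-P\|_{C^0}\le C^ke^{-k^2}.$$

*Derivatives.* By Lemma 2.2, $\|u-\Pi_mu\|_{C^r}\le Ce^{2\sqrt m-cm}\le e^{-k^2}$. Apply Markov's polynomial inequality to $\Pi_mu-P\in\mathcal P_m$ and use $m\le(k+1)^{1/\gamma}$. For large $m$, this gives

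$$\|u-P\|_{C^r}\le m^{2r}C^ke^{-k^2}\le e^{-k}. \tag{B.3}$$

*The preconditioned step.* Now let $P$ be a best approximation of $u^*$ from $\mathcal P_k$ in the $C^r$ norm, so that $\|P\|_{C^0}\le2\|u^*\|_{C^r}$. By (B.3) and scaling, there is $a^*$ with

$$\|a^*\cdot\bar h^\ell-P\|_{C^r}\le2e^{-k}\|u^*\|_{C^r},\qquad|a^*|\le2e^m\|u^*\|_{C^r}.$$

The loss is quadratic in $a$ with Hessian $\mathbb A$. Hence $a_1$ minimizes $L(a,W)+\frac12e^{-3m}|a-a_0|^2$. Comparing with $a^*$ gives

$$L(\theta_1)\le C\|a^*\cdot\bar h^\ell-u^*\|_{C^r}^2+\tfrac12e^{-3m}|a^*-a_0|^2,$$

and the stated bound follows. ∎

### B.3 Proofs of Corollary 3.2 and Remark 3.3

Jackson's theorem on simultaneous approximation (Bagby et al., 2002) states that, on a box and for integers $s\ge r$,

$$\min_{P\in\mathcal P_k}\|u-P\|_{C^r}\le Ck^{r-s}\|u\|_{C^s}.$$

With stability and Theorem 3.1, it gives $\|u_{\theta_1}-u^*\|_{L^2}\le Cm^{-\gamma(s-r)}$. This proves the first statement of the corollary. On the same event $\theta_0$ is $3$-bounded, so the second statement is Theorem 2.4.

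For the remark, the iteration is exactly (2.3) in the variables $(\tilde a,W)$, where $\tilde a=\mathbb P^{-1/2}a$. The loss is convex in $\tilde a$, and $|\tilde a_0|\le R$. On the ball of Theorem 2.1 in these variables, $|a|\le\sqrt T\,|\tilde a|$. So $u_\theta/\sqrt T$ is a $\rho$-bounded network, with $\rho$ as in A.3. Increasing $C_2$ in (A.2) by $1/2$ absorbs the extra factor $\sqrt T$, and the rest of A.3 is unchanged. ∎
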